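# Zero Probabilities and Graceful Degradation in Similarity Networks

Claude

*Autonomous unpublished manuscript*

## Preface

A similarity network describes a diagnostic domain with several Bayesian networks, one for each pair of similar hypotheses, and merges them into a single global network. Heckerman proved that the merger is sound, and gave a polynomial-time test for the consistency of the pieces. Both results assume that no probability is zero and that every local judgment is exactly right. He left open what happens without these assumptions.

This paper answers both questions and shows that they are linked. With zeros allowed, consistency is NEXP-complete and soundness is coNEXP-complete, even for three hypotheses and binary features. Hence no polynomial-time extension of Heckerman's test exists. Soundness with zeros also governs the response to error, even among strictly positive distributions. If a network lacks it, arbitrarily small local errors can produce a global error of fixed size. If a network has it, local errors of size $\varepsilon$ produce a global error of order at most $\sqrt{\varepsilon}$, and this exponent is optimal.

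## 1 Introduction

An expert who cannot describe a large domain all at once can often explain how to tell one disease from a similar one. Heckerman (1991) built a representation on this observation. The expert draws a connected *similarity graph* on the hypotheses. For each edge, the expert draws a *local knowledge map*, a Bayesian network that applies when one of the two hypotheses is true. The union of the local maps is the *global knowledge map*.

### 1.1 Two Problems with Knowledge Acquisition

The first problem is that real domains contain impossible events. Pathfinder, the system for which similarity networks were invented, contains many, and its global map had to be checked by hand. Heckerman (1991, Section 4.4.1) asked for a theory of soundness and a consistency algorithm that would cover such domains.

We give exact algorithms for both questions, with matching lower bounds. The complexity depends on whether the number of instances (values) of each feature is prescribed or left free.

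| | Strictly positive (Heckerman) | Zeros, free instance sets | Zeros, prescribed instance sets |
|---|---|---|---|
| Is the network consistent? | polynomial time | PSPACE-complete | NEXP-complete |
| Is the merger sound? | always | PSPACE-complete | coNEXP-complete |

The second problem is that experts leave out weak dependencies. Heckerman (1991, Section 6.2.2) asked whether the result then degrades gracefully. We formalize the question in total variation and prove the dichotomy described in the Preface.

### 1.2 Historical Background and Contributions

Heckerman (1991, Figures 3.4c and 3.13) showed by example that both of his results fail in the presence of zeros. Geiger and Heckerman (1993; 1996) gave an inference procedure that needs no positivity. It starts from a network already known to describe a distribution, and it bypasses the global map, so it decides neither consistency nor soundness.

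The closest complexity results concern implication between independence statements. The general problem is undecidable (Li, 2023; Kühne and Yashfe, 2022), even when the premises are two Bayesian networks with unrelated orderings (Li, 2024). For binary variables and arbitrary lists of premises, it is coNEXP-hard (Makowski, 2024). The maps of a similarity network share one ordering, so these results do not apply. We show that a shared ordering makes Li's problem of whether two networks imply a third PSPACE-complete. We also obtain Makowski's lower bound from just two such networks.

As for approximation, the consequences of a single Bayesian network obey a linear bound in mutual information (Kenig, 2021), whereas some general implications obey none (Kaced and Romashchenko, 2013; Kenig and Suciu, 2022). For fixed instance sets, the Łojasiewicz inequality gives some power law, with an exponent that depends on the problem. Our result gives one optimal exponent for all sound similarity networks, with an explicit constant.

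### 1.3 Overview of the Paper

Section 2 introduces the ideas through examples. Section 3 develops the theory, and Section 4 discusses what remains open. Two longer proofs appear in Appendix A.

## 2 Zero Probabilities: Two Simple Examples

The first example is adapted from Heckerman's Figure 3.4(c). The similarity graph is the path $h_1$–$h_2$–$h_3$, and both local maps are $h\to x\to y$. Feature $x$ is present exactly under $h_2$. Feature $y$ is present with probabilities $0.9$, $0.5$, and $0.1$ under the three hypotheses. In either local context, $x$ reveals the hypothesis, so both local maps are correct. The global map says that $y$ is useless once $x$ is known, although only $y$ separates $h_1$ from $h_3$.

Now let $x$ be misreported with a small probability $\gamma$. The distribution becomes strictly positive, and each local map is correct to within $\gamma$. The global map is still badly wrong. Thus, strict positivity offers no protection against small errors.

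The second example shows that two maps with a shared ordering can have hidden consequences. Let $s_1,s_2,s_3$ be independent. Suppose that each variable in the following table is a function of its first set, and also a function of its second set.

| Variable | $c$ | $a_1$ | $a_2$ | $b$ | $o$ |
|---|---|---|---|---|---|
| First set | $s_1,s_2,s_3$ | $c$ | $c$ | $a_1,s_2$ | $b,s_3$ |
| Second set | $s_1,s_2,s_3$ | $s_1,s_3$ | $s_2,s_3$ | $a_2,s_1$ | $s_1$ |

Then $o$ is a function of $c$. To see why, take two outcomes of $(s_1,s_2,s_3)$ with the same value of $c$, and label them $000$ and $111$. By independence, all eight mixtures of the two are possible. We have $a_1(010)=a_1(000)=a_1(111)$, and so $b(010)=b(111)$. By symmetry, $b(100)=b(111)$. Therefore
$$o(000)=o(010)=o(100)=o(111).$$

The argument is a walk through a cube of mixtures. We shall see that such walks can carry out long computations. They can also be forced through outcomes whose probability is about the square of that of their endpoints, which accounts for the square root.

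## 3 Theory of Similarity Networks with Zeros

### 3.1 Background

Let $h$ be the distinguished variable, whose instances are the hypotheses, and let $y_1,\dots,y_n$ be the features. Each variable has a finite set of at least two instances. We assume that every hypothesis has positive probability. Any other event may have probability zero.

The similarity graph is a connected graph on the hypotheses with $l$ edges. The local map for an edge $e$ is a directed graph on $h$ and all the features, with no arc into $h$. The union of the local maps, the global map, must be acyclic. This is Heckerman's *comprehensive* similarity network. We number the features so that every arc points forward. We write $C^e(y)$ and $C(y)$ for the direct predecessors of $y$ in map $e$ and in the global map.

A *history* for $y_t$ is an instance $u$ of $(h,y_1,\dots,y_{t-1})$ that has positive probability. Its *row* is the distribution $p(y_t\mid u)$. The standard notions take the following form (Heckerman, 1991, Theorems 3.3 and 3.4).

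- A distribution *satisfies* map $e$ if, for every $y$, any two histories for $y$ that have hypotheses in $e$ and agree on $C^e(y)$ have the same row.
- It satisfies the global map if, for every $y$, any two histories for $y$ that agree on $C(y)$ have the same row.
- An arc $x\to y$ of map $e$ is *nonsuperfluous* if some two histories for $y$ with hypotheses in $e$ agree on $C^e(y)\setminus x$ and have different rows.

A *model* of the network is a distribution that satisfies every local map.

We write $\|\cdot\|$ for total variation distance, and we use two standard facts.

**Lemma 3.1** *Let $Q$ be generated by tables $q(y_t\mid u)$, and let $d_t=\mathbb E_{u\sim P}\|p(y_t\mid u)-q(y_t\mid u)\|$. Then $d_t\le 2\|P-Q\|$. If $P$ and $Q$ have the same prior on $h$, then $\|P-Q\|\le\sum_t d_t$.*

**Proof:** The number $d_t$ is the distance between $P(u)p(y_t\mid u)$ and $P(u)q(y_t\mid u)$. Each is within $\|P-Q\|$ of $Q(u)q(y_t\mid u)$. For the second claim, replace the tables of $P$ by those of $Q$, from the last feature to the first. The step for $y_t$ moves the distribution by $d_t$. □

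A *selector* for a feature is a function $\sigma$ that picks, from each distribution on that feature, an instance of positive probability. A hypothesis and selectors $\sigma_1,\dots,\sigma_n$ *generate* a possible joint instance: given the history $u$ built so far, we set $y_t=\sigma_t(p(y_t\mid u))$.

The second fact is correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007).

**Lemma 3.2** *There is a random selector $\sigma$ such that, for all distributions $\kappa$ and $\kappa'$, the instance $\sigma(\kappa)$ has distribution $\kappa$, and*
$$\|\kappa-\kappa'\|\le\Pr[\sigma(\kappa)\ne\sigma(\kappa')]\le2\|\kappa-\kappa'\|.$$

**Proof:** Draw independent pairs $(a_j,\tau_j)$, with $a_j$ a uniform instance and $\tau_j$ uniform on $[0,1]$. Let $\sigma(\kappa)$ be the first $a_j$ with $\tau_j<\kappa(a_j)$. Put $d=\|\kappa-\kappa'\|$. The first pair accepted for either distribution is accepted for both with probability $(1-d)/(1+d)\ge1-2d$. The lower bound holds for every coupling. □

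### 3.2 Definitions and Overview

**Definition 3.1** *A network is **consistent** if it has a model in which no arc is superfluous. It is **sound** if all its models satisfy the global map.*

The first notion is Heckerman's consistency for minimal networks. Instance sets are *prescribed* when their sizes are part of the input, and *free* when models may use any finite sets.

**Theorem 3.1 (Consistency and soundness)** *With prescribed instance sets, consistency is NEXP-complete and soundness is coNEXP-complete. With free instance sets, both are PSPACE-complete. All the lower bounds hold for three hypotheses, and those for prescribed sets hold for binary features.*

Because $\mathrm P\ne\mathrm{NEXP}$, the theorem excludes polynomial-time algorithms for binary features unconditionally. Three hypotheses are the fewest possible, since with two there is only one local map.

**Definition 3.2** *The **local error** $\varepsilon(P)$ is the maximum, over edges $e$, of the distance from $P(\cdot\mid h\in e)$ to the nearest distribution that factors according to map $e$. The **global error** $\delta(P)$ is the distance from $P$ to the nearest distribution that factors according to the global map. A network with prescribed instance sets **degrades gracefully** if $\varepsilon(P)\to0$ implies $\delta(P)\to0$, for strictly positive distributions with a fixed prior.*

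The distributions that factor according to a map form a compact set. Hence the nearest distributions exist, and both errors are continuous in $P$.

**Theorem 3.2 (Graceful degradation)** *Let $R$ be the largest number of joint instances of any set $C(y)$, and let $\pi$ be the smallest prior probability of a hypothesis.*

*a. A network with prescribed instance sets degrades gracefully if and only if it is sound.*

*b. If it is sound, then for every distribution $P$,*
$$\delta(P)\le\|P-\widehat P\|\le5\sqrt{2^n\,n\,l\,R\,\varepsilon(P)/\pi},$$
*where $\widehat P$ is the global map assessed with the conditional probabilities of $P$.*

*c. There is a network with three hypotheses and ten features that is sound for all instance sets, and for which the following hold with strictly positive distributions and the uniform prior.*

- *(i) For fixed instance sets and every sufficiently small $\eta>0$, some $P$ has $\varepsilon(P)\le\eta$ and $\delta(P)\ge\sqrt\eta/20$.*
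- *(ii) For an absolute constant $\alpha>0$ and instance sets with arbitrarily large $R$, some $P$ has $\varepsilon(P)\le R^{-\alpha}$ and $\delta(P)\ge1/20$.*

Thus, the exponent $1/2$ is optimal, and a power of $R$ is unavoidable. Part b also bounds diagnostic loss. For utilities in $[0,1]$, a decision rule that is optimal for $\widehat P$ loses at most $2\|P-\widehat P\|$ in expected utility under $P$.

We prove the upper bounds of Theorem 3.1 in Section 3.3, and the lower bounds in Sections 3.4 through 3.6. We turn to Theorem 3.2 in Section 3.7.

### 3.3 Consistency and Soundness: Upper Bounds

A *demand* $(y,W,H)$ consists of a feature $y$, a set $W$ of earlier variables, and a set $H$ of hypotheses. A distribution *meets* the demand if two histories for $y$ with hypotheses in $H$ agree on $W$ and have different rows.

A network is consistent exactly when some model meets all the demands $(y,C^e(y)\setminus x,e)$, for $x\in C^e(y)$. It is unsound exactly when some model meets one of the demands $(y,C(y),\text{all hypotheses})$.

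The following algorithm identifies outcomes only when it is forced to, in the manner of the chase for database dependencies (Maier et al., 1979).

**Algorithm 3.1 (Free instance sets)** The input is a network and demands $(y_{t_a},W_a,H_a)$, for $a=1,\dots,r$.

1. For each $a$, choose hypotheses $i_a,j_a\in H_a$, with $i_a=j_a$ if $h\in W_a$.
2. Let $\Omega$ be the set of points $\omega=(\omega_0,\omega_1,\dots,\omega_n)$, where $\omega_0$ is a hypothesis and each other coordinate lies in $\{0,\dots,2r\}$. Put $p_a=(i_a,2a-1,\dots,2a-1)$ and $q_a=(j_a,2a,\dots,2a)$.
3. Let $\omega\sim_h\omega'$ mean $\omega_0=\omega'_0$. For $t=1,\dots,n$, define two equivalence relations on $\Omega$:
   - The relation $\approx_t$ is generated by the pairs $(\omega,\omega')$ for which some edge $e$ contains both hypotheses and $\omega\sim_x\omega'$ for all $x\in C^e(y_t)$.
   - The relation $\sim_{y_t}$ is generated by the pairs with $\omega\approx_t\omega'$ and $\omega_t=\omega'_t$, together with the pairs $(p_a,q_a)$ for which $y_t\in W_a$.
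4. Accept if some choice in step 1 gives $p_a\not\approx_{t_a}q_a$ for every $a$.

**Theorem 3.3** *With free instance sets, Algorithm 3.1 accepts if and only if some model meets all the demands, and it can be run in polynomial space. With prescribed instance sets, the existence of such a model is in NEXP.*

**Proof:** See Appendix A.1.

### 3.4 Lower Bounds: Preliminary Results

We now generalize the second example of Section 2. The basic device is a common function of two sets of variables, as in the common information of Gács and Körner (1973).

**Definition 3.3** *A **program** consists of sources $s_1,\dots,s_m$ and a sequence of gates. Each gate $g$ has two input sets, $A(g)$ and $B(g)$, which consist of sources and earlier gates and have no gate in common. The first gate is $c$, and both of its input sets consist of all the sources. The last gate is $o$.*

*An **evaluation** assigns to each source $s_i$ the function $z\mapsto z_i$ on the cube $\{0,1\}^m$. It assigns to each gate $g$ a function on the cube that is determined by the values of $A(g)$, and also by the values of $B(g)$. It is **separating** if $c(\mathbf0)=c(\mathbf1)$ and $o(\mathbf0)\ne o(\mathbf1)$.*

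The table in Section 2 is a program with no separating evaluation.

A program gives two knowledge maps, $M_A$ and $M_B$. We represent each source by one feature, and each gate by a block of features. The block of $o$ is a single feature. Sources have no predecessors. The predecessors of each feature of gate $g$ are the features of $A(g)$ in $M_A$, and the features of $B(g)$ in $M_B$.

**Lemma 3.3** *Suppose that a distribution satisfies $M_A$ and $M_B$.*

*a. The sources are independent, and the row of each gate feature $x$ is a function $\kappa_x(s)$ of the source values $s$ alone.*

*b. Suppose that two possible instances agree on $c$, and that their source values $s,s'$ have $\kappa_o(s)\ne\kappa_o(s')$. Then there is a separating evaluation in which each gate takes values among the instances of its block.*

**Proof** (a): The sources have no predecessors, so they are independent. Let $x$ belong to gate $g$, and assume the claim for the earlier gate features. These features are then independent given $s$, so the histories for $x$ with given source values form a product set. Take two such histories, $u$ and $u'$. Because $A(g)$ and $B(g)$ share only sources, some history agrees with $u$ on $A(g)$ and with $u'$ on $B(g)$. Its row equals the rows of both $u$ and $u'$.

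**Proof** (b): For $z$ in the cube, let $s^z$ take its $i$th value from $s$ if $z_i=0$, and from $s'$ otherwise. Choose a selector $\sigma_x$ for each gate feature, and put $x(z)=\sigma_x(\kappa_x(s^z))$. By part a, $s^z$ and the values $x(z)$ form a possible instance. If two points of the cube give the same values to $A(g)$, or to $B(g)$, then each feature of $g$ has the same row at both, and hence the same value. So we have an evaluation.

For the features of $c$, use selectors that pick the value shared by the two given instances whenever it has positive probability. For $o$, use a selector that takes different values at $\kappa_o(s)$ and $\kappa_o(s')$. One exists because these rows are distinct. The evaluation is then separating. □

Next, we determine which identifications the equation $c(\mathbf0)=c(\mathbf1)$ forces. For equivalence relations $E$ and $E'$ on the cube, let $E\vee E'$ be the equivalence relation that they generate. Let $\sim_{s_i}$ be agreement in coordinate $i$, and let $\sim_c$ identify only $\mathbf0$ with $\mathbf1$. For a set $A$, let $\sim_A$ be the intersection of the relations of its members. For each later gate $g$, put
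$$\sim_g\;=\;\sim_{A(g)}\vee\sim_{B(g)}.$$

By induction, in every evaluation with $c(\mathbf0)=c(\mathbf1)$, each gate $g$ is constant on the classes of $\sim_g$. Conversely, labeling the classes of each $\sim_g$ with distinct $m$-bit strings gives an evaluation. We call it *canonical*, and we choose its labels so that $c(\mathbf1)=\mathbf0$ and $c(z)=z$ otherwise.

A set $A$ *realizes* the relation $\sim_A$. The intersection of two realized relations is realized by the union of the two sets. A new gate whose input sets are $A$ and the set of all sources realizes $\sim_A$ by itself. Consequently, if $E$ and $E'$ are realized, three new gates realize $E\vee E'$.

Let $\mathbf e_i$ be the $i$th unit vector, and put $x_j=z_j\oplus z_m$ for $j<m$. Let $i<m$, and let $\varphi$ be a Boolean circuit in the variables $x_j$ with $j\neq i$. We write $T_i(\varphi)$ for the relation whose nontrivial classes are the pairs $\{z,z\oplus\mathbf e_i\}$ on which $\varphi$ is true.

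**Lemma 3.4** *For $m\ge4$, gates that realize $T_i(\varphi)$ can be constructed in time polynomial in $m$ and the size of $\varphi$.*

**Proof:** Let $S$ be a nonempty proper subset of the coordinates, let $p\in\{0,1\}^S$, and let $\bar p$ be the complementary pattern. Let $F(S,p)$ be the relation that pairs each point $z$ having $z_S=p$ with the point obtained by complementing $z_S$. We first realize these relations.

Suppose that $p$ is constant. Two points are related by $\sim_c\vee\sim_S$ exactly when they agree on $S$ or are both constant on $S$. Intersecting with agreement outside $S$ gives $F(S,p)=F(S,\mathbf0)$.

Otherwise, let $S_0$ and $S_1$ be the sets on which $p$ is $0$ and $1$. Choose a coordinate $a\notin S$, and consider
$$F(S_0\cup\{a\},\mathbf0)\vee F(S_1\cup\{a\},\mathbf0).$$
If a point is nonconstant on $S_0$ or on $S_1$, its class contains at most one other point, and that point differs from it at $a$. Describe each remaining point by its values on $S_0$, $S_1$, and $a$; the other coordinates never change. The nontrivial classes are then $\{100,111,010\}$ and $\{011,000,101\}$. Intersecting with $\sim_{s_a}$ leaves $\{100,010\}$ and $\{011,101\}$, which is $F(S,p)$.

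Now let $\varphi$ be the literal $x_j=v$. Put $S=\{j,m\}$ and $p=(v,0)$, so that the literal holds exactly when $z_S\in\{p,\bar p\}$. Extend $p$ to $p'$ on $S\cup\{i\}$ by the value $0$. The nontrivial classes of $F(S,p)\vee F(S\cup\{i\},p')$ have four points each: $z_S$ is $p$ or $\bar p$, and $z_i$ is arbitrary. Intersecting with $\sim_S$ gives $T_i(\varphi)$.

Finally, move the negations of a general circuit to its inputs, which at most doubles its size. Then apply, gate by gate,
$$T_i(\varphi\text{ and }\psi)=T_i(\varphi)\cap T_i(\psi),\qquad T_i(\varphi\text{ or }\psi)=T_i(\varphi)\vee T_i(\psi).\qquad\square$$

Let $\Gamma_=$ and $\Gamma_{\ne}$ be undirected graphs on $\{0,1\}^k$, each given by a circuit for its adjacency relation. A coloring of the vertices is *admissible* if neighbors in $\Gamma_=$ receive equal colors and neighbors in $\Gamma_{\ne}$ receive different colors. The next lemma uses Witsenhausen's (1976) observation that decoding with side information amounts to coloring a graph.

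**Lemma 3.5** *From $\Gamma_=$ and $\Gamma_{\ne}$, we can construct in polynomial time a program, with a gate $f$, that has the following properties.*

*a. Every separating evaluation yields an admissible coloring whose colors are values of $f$.*

*b. Every admissible four-coloring yields a separating evaluation in which $f$ takes values in $\{0,1\}^2$, $o(z)=z_1$, and the other gates are canonical.*

**Proof:** Put $m=2k+2$. Split $(x_2,\dots,x_{m-1})$ into two vertices $v_0$ and $v_1$, and let $\operatorname{vertex}(z)=v_{x_1}$. Let $E$ be generated by

- $T_i(x_1=1)$, for the coordinates $i$ of $v_0$;
- $T_i(x_1=0)$, for the coordinates $i$ of $v_1$;
- $T_1(v_0=v_1\text{ or }v_0v_1\in\Gamma_=)$.

The first two kinds of move change the unused vertex freely. The third passes to an equal or adjacent vertex. Hence two points are related by $E$ exactly when they have the same $z_m$ and their vertices lie in one component of $\Gamma_=$.

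By Lemma 3.4, we construct a gate $g$ that realizes $E$, and a gate $g'$ that realizes $T_1(v_0v_1\in\Gamma_{\ne})$. Give $f$ the input sets $\{g\}$ and the set of all sources. Put $A(o)=\{f,g'\}$ and $B(o)=\{s_1\}$.

For part a, color each vertex by the value of $f$ at the points that have that vertex and $z_m=0$. Because $f$ is constant on the classes of $E$, the coloring is well defined and respects $\Gamma_=$. The gate $o$ is a nonconstant function of $z_1$, so $o(z)\ne o(z\oplus\mathbf e_1)$ for every $z$. If $v_0v_1\in\Gamma_{\ne}$, then $g'$ agrees at these two points, so $f$ must differ. Hence $v_0$ and $v_1$ have different colors.

For part b, let $f(z)$ be the color of $\operatorname{vertex}(z)$. Then $f$ is determined by $g$. It also separates the two points of each nontrivial class of $g'$, so $f$ and $g'$ together determine $z_1$. □

For this program, we use two features for $f$, one for $o$, and $m$ for each other gate. The evaluation in part b can then be carried by binary features.

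### 3.5 Consistency: The Lower Bound

**Construction 3.1** *Take the program of Lemma 3.5, a final feature $y_*$, and a triangle on the hypotheses $h_1,h_2,h_3$. Each local map has an arc from $h$ to every feature. The other arcs are as follows.*

| Edge | Arcs among the program features | Features that point to $y_*$ |
|---|---|---|
| $h_1$–$h_2$ | $M_A$ | the sources |
| $h_2$–$h_3$ | $M_B$ | $o$ and the features of $c$ |
| $h_1$–$h_3$ | $M_A\cup M_B$ | none |

**Lemma 3.6** *If this network is consistent, the program has a separating evaluation with values in the instance sets. If an admissible four-coloring exists, the network is consistent with binary features.*

**Proof:** Write $P_i=P(\cdot\mid h_i)$. Because $h$ points to every feature, $P$ is a model exactly when each $P_i$ satisfies both maps incident to $h_i$, with $h$ removed.

Suppose that no arc is superfluous in a model $P$. The third map makes the row of $y_*$ constant under $h_3$. So the arc $o\to y_*$ must be witnessed under $h_2$, by histories $u,u'$ that agree on $c$ and have different rows. Let $s,s'$ be their source values. The distribution $P_2$ satisfies $M_A$ and $M_B$, so Lemma 3.3 applies.

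If $\kappa_o(s)=\kappa_o(s')$, we can replace the value of $o$ in $u'$ by its value in $u$, and obtain another history. This history has the row of $u'$, by the first map, and the row of $u$, by the second. That is a contradiction. Hence $\kappa_o(s)\ne\kappa_o(s')$, and Lemma 3.3(b) gives the evaluation.

Now take the evaluation of Lemma 3.5(b). Under $P_2$, let $z$ be uniform, let the gates follow the evaluation, and let $p(y_*=1\mid z)$ be an injective function of $z$. Since $c$ and $o$ together determine $z$, the distribution $P_2$ satisfies both of its maps.

Let $P_1$ and $P_3$ be strictly positive distributions that factor according to $M_A$ and $M_B$, respectively, with $y_*$ independent of the other features. Choose the rows in their tables to be pairwise distinct, and distinct from every row of $P_2$. With the uniform prior, we obtain a model. It remains to check the arcs.

- Each arc of $M_A$ is witnessed under $h_1$, and each arc of $M_B$ under $h_3$, by two histories that differ only at its tail.
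- Any values of the earlier features that are possible under $h_2$ are possible under all three hypotheses, and they give three different rows. This witnesses the arcs from $h$.
- The arcs into $y_*$ are witnessed under $h_2$ by pairs of points. Use $(\mathbf0,\mathbf e_i)$ for $s_i$, and $(\mathbf0,\mathbf1)$ for $o$. For the $i$th feature of $c$, use $(\mathbf0,\mathbf e_i)$ if $i\ne1$, and $(\mathbf e_1,\mathbf1)$ if $i=1$. □

### 3.6 Soundness: The Lower Bound

**Construction 3.2** *Take any program. Replace $o$ by two copies, $o_1$ and $o_3$, with the input sets of $o$, and add a final feature $y_*$. The similarity graph is the path $h_1$–$h_2$–$h_3$, and the arcs are as follows.*

| Edge | Arcs among the program features | Arc from $h$ | Features that point to $y_*$ |
|---|---|---|---|
| $h_1$–$h_2$ | $M_A$ | $h\to o_3$ | $o_1$ and the features of $c$ |
| $h_2$–$h_3$ | $M_B$ | $h\to o_1$ | $o_3$ |

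**Lemma 3.7** *If this network is unsound, the program has a separating evaluation with values in the instance sets. Conversely, such an evaluation with $o$ binary makes the network unsound.*

**Proof:** Take a model that violates the global map. The features before $o_1$ have no arcs from $h$. By induction, they have the same joint distribution under all three hypotheses, so their global assertions hold. The assertions for $o_1$ and $o_3$ also hold, since $h$ is a global predecessor of both.

Hence there are histories $u,u'$ for $y_*$ that agree on $c,o_1,o_3$ and have different rows. Their hypotheses cannot lie in a common edge, so we may assume that $u$ has $h_1$ and $u'$ has $h_3$. Let $s,s'$ be their source values, and apply Lemma 3.3(a) to $P(\cdot\mid h_2)$.

By the first map, the row of $o_1$ under $h_1$ is the same as under $h_2$. So the shared value of $o_1$ is possible under $\kappa_{o_1}(s)$. By the second map, the shared value of $o_3$ is possible under $\kappa_{o_3}(s')$.

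If $\kappa_{o_3}(s)=\kappa_{o_3}(s')$, then changing the hypothesis of $u$ to $h_2$ gives a history. This history has the row of $u$, by the first map, and the row of $u'$, by the second. That is a contradiction. So Lemma 3.3(b), with $o_3$ in the role of $o$, gives a separating evaluation.

Conversely, take a separating evaluation with $o(\mathbf0)=0$ and $o(\mathbf1)=1$. Let $z$ be uniform and independent of $h$, let the gates follow the evaluation, and put
$$y_*=o,\qquad(o_1,o_3)=\begin{cases}(o,\text{ a fair coin})&\text{under }h_1,\\(o,o)&\text{under }h_2,\\(\text{a fair coin},\ o)&\text{under }h_3.\end{cases}\tag{3.6.1}$$
This distribution is a model. The histories with $(h_1,z=\mathbf0)$ and $(h_3,z=\mathbf1)$, both with $(o_1,o_3)=(0,1)$, agree on $C(y_*)$. They give different values to $y_*$. □

**Proof of Theorem 3.1:** The upper bounds follow from Theorem 3.3.

For binary features, let $\Gamma_=$ have no edges. The block of $f$ has four instances. By Lemmas 3.5 through 3.7, the following are equivalent: $\Gamma_{\ne}$ is four-colorable; Construction 3.1 is consistent; Construction 3.2 is unsound. Three-colorability of a graph given by a circuit is NEXP-complete (Papadimitriou and Yannakakis, 1986). Adding a vertex adjacent to all the others reduces it to four-colorability.

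For free instance sets, let $\Gamma_=$ be the undirected configuration graph of a deterministic polynomial-space machine with a unique accepting configuration, at which it halts. Let $\Gamma_{\ne}$ be a single edge between the initial and accepting configurations. Each configuration has at most one successor, so these two are connected in $\Gamma_=$ exactly when the machine accepts. If it accepts, no coloring is admissible. Otherwise, two colors suffice. The same lemmas give PSPACE-hardness of both problems. □

The theorem also covers Heckerman's *ordinary* networks, which omit from each local map the nodes that are disconnected from $h$. For the upper bounds, we guess the omitted parts. For the lower bounds, nothing is omitted in Construction 3.1. In Construction 3.2, we append a last feature to which every other variable points in both maps.

**Corollary 3.1** *Given three directed graphs $G_0,G_1,G_2$ with acyclic union, consider whether every distribution that satisfies $G_1$ and $G_2$ also satisfies $G_0$. This problem is PSPACE-complete for free instance sets, and coNEXP-complete for binary variables.*

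**Proof:** The proof of Theorem 3.3 uses only that each hypothesis belongs to some local map. It therefore applies to one hypothesis that carries two maps. For the lower bounds, take $G_1=M_A$ and $G_2=M_B$. Let $G_0$ contain all forward arcs, except that only the features of $c$ point to $o$. By Lemma 3.3, a counterexample gives a separating evaluation. Conversely, a separating evaluation with uniform $z$ is a counterexample. The reductions above now apply. □

### 3.7 Proof of Graceful Degradation

The idea is to draw two outcomes independently and form the cube of their mixtures. Usually, no local error is visible anywhere on this cube. The cube then carries an exact model, to which soundness applies.

**Proof of Theorem 3.2(b):** Put $\varepsilon=\varepsilon(P)$. For each edge $e$, let $q_e$ be the tables of a nearest distribution that factors according to map $e$. Thus, $q_e(y_t\mid u)$ depends only on the values of $C^e(y_t)$.

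For selectors $\sigma=(\sigma_1,\dots,\sigma_n)$, let $X(i,\sigma)$ be the instance that $h_i$ and $\sigma$ generate from $P$. Call $\sigma$ *good* if
$$\sigma_t\big(p(y_t\mid u)\big)=\sigma_t\big(q_e(y_t\mid u)\big)$$
for every edge $e$, every $h_i\in e$, and every $t$, where $u$ is the history for $y_t$ in $X(i,\sigma)$.

Draw the selectors independently, as in Lemma 3.2. Then $X(i,\sigma)$ has distribution $P(\cdot\mid h_i)$. By Lemma 3.1 and the inequality $P(h_i\mid h\in e)\ge\pi$,
$$\Pr[\sigma\text{ is not good}]\le\sum_{e,t}\sum_{h_i\in e}2\,\mathbb E\big[\|p(y_t\mid u)-q_e(y_t\mid u)\|\;\big|\;h_i\big]\le\frac{4ln\varepsilon}{\pi}.$$

Fix $t$. For each $j<t$, draw two independent selectors $\sigma_j^0$ and $\sigma_j^1$. For each $j\ge t$, draw one selector $\sigma_j$. For $z\in\{0,1\}^{t-1}$, let $\sigma^z$ use $\sigma_j^{z_j}$ when $j<t$, and $\sigma_j$ otherwise. Each $\sigma^z$ has the distribution of $\sigma$. So all of them are good, except with probability at most $2^{t+1}ln\varepsilon/\pi$.

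Suppose that all are good, and hold the selectors fixed. Draw $h_i$ from the prior and $z$ uniformly, and let $P'$ be the distribution of $X(i,\sigma^z)$. When $h\in e$, each feature $y_j$ is obtained by applying its selector to $q_e(y_j\mid u)$. That selector is either fixed or chosen by the bit $z_j$, which is independent of the history $u$. So the row of $y_j$ under $P'$ depends only on $C^e(y_j)$. Hence $P'$ is a model, with the prescribed instance sets.

By soundness, $P'$ satisfies the global map. Under $P'$, the feature $y_t$ is determined by its history, and therefore by $C(y_t)$. In particular, for any $i$ and $i'$, if $X(i,\sigma^{\mathbf0})$ and $X(i',\sigma^{\mathbf1})$ agree on $C(y_t)$, they agree on $y_t$.

Now let the selectors be random again, and draw $i$ and $i'$ independently from the prior. The histories $U,U'$ for $y_t$ in these two instances are independent samples from $P$, and they are independent of $\sigma_t$. For each possible instance $w$ of $C(y_t)$, let $D_w$ be the mean of $\|p(y_t\mid U)-p(y_t\mid U')\|$, given that both histories extend $w$. The lower bound in Lemma 3.2 gives
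$$\sum_wP(w)^2D_w\le\Pr[\text{some }\sigma^z\text{ is not good}]\le2^{t+1}ln\varepsilon/\pi.$$

The row $p(y_t\mid w)$ of $\widehat P$ is the average of the rows of the histories that extend $w$. Take $Q=\widehat P$ in Lemma 3.1. By convexity, the Cauchy–Schwarz inequality, and $D_w\le1$,
$$d_t\le\sum_wP(w)D_w\le\Big(R\sum_wP(w)^2D_w\Big)^{1/2}\le\sqrt{2^{t+1}nlR\varepsilon/\pi}.$$
Since $\sum_{t=1}^n2^{(t+1)/2}<5\cdot2^{n/2}$, Lemma 3.1 completes the proof. □

**Proof of Theorem 3.2(a):** A sound network degrades gracefully, by part b. An unsound network has a model $P$ with $\varepsilon(P)=0$ and $\delta(P)>0$. Mix each $P(\cdot\mid h_i)$ with the uniform distribution, with a weight that tends to zero. The mixtures are strictly positive. By continuity, their local errors tend to $0$ and their global errors tend to $\delta(P)$. □

**Proof of Theorem 3.2(c):** See Appendix A.2.

Theorems 3.1 and 3.2(a) together give the following result.

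**Corollary 3.2** *Deciding whether a similarity network degrades gracefully is coNEXP-complete, even for three hypotheses and binary features.*

## 4 Conclusions and Future Work

Strict positivity is what makes Heckerman's theory tractable. Without it, his two questions remain decidable, but they are provably beyond polynomial time. Replacing zeros by small numbers does not avoid the difficulty, because the distributions with zeros decide how a network responds to small errors.

A builder can obtain a guarantee cheaply by adding to the global map an arc from $h$ to every feature. Each hypothesis can then use the tables $q_e$ of one incident edge, and Lemma 3.1 gives $\delta\le2ln\varepsilon$. The difficulty with soundness and degradation therefore lies entirely in the arcs from $h$ that are omitted.

Several questions remain. Our reductions use nodes with many predecessors, and we have not determined the complexity when the numbers of predecessors and instances are both bounded. The constant in Theorem 3.2(b) is large, and its best dependence on $n$ and $R$ is unknown. Finally, we have kept the requirement that $h$ have no predecessors.

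## A Proofs of Theorems

### A.1 Proof of Theorem 3.3

**Proof** (if): Suppose that a model meets the demands. Extend the two histories for demand $a$ to possible joint instances $v^{2a-1}$ and $v^{2a}$, and let $i_a,j_a$ be their hypotheses. Let $v^0$ be any possible instance. For each $t$ and $k$, choose a selector $\sigma_{t,k}$ that sends the row of $y_t$ in $v^k$ to the value of $y_t$ in $v^k$.

Let $\Phi(\omega)$ be the instance generated by $\omega_0$ and the selectors $\sigma_{t,\omega_t}$. Then $\Phi(p_a)=v^{2a-1}$ and $\Phi(q_a)=v^{2a}$. We claim, by induction on $t$, that

- if $\omega\approx_t\omega'$, then $y_t$ has the same row in $\Phi(\omega)$ and $\Phi(\omega')$;
- if $\omega\sim_{y_t}\omega'$, then $y_t$ has the same value in both.

It suffices to check the generating pairs. The first claim follows from the induction hypothesis and the local maps. For the second, either one selector is applied to equal rows, or the pair is $(p_a,q_a)$, whose images agree on $W_a$. The rows for demand $a$ differ, so $p_a\not\approx_{t_a}q_a$.

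**Proof** (only if): Suppose that the algorithm accepts. Draw $\omega$ uniformly from $\Omega$. Let $h=\omega_0$, and let $y_t$ be the class of $\omega$ under $\sim_{y_t}$.

By induction, the history for $y_t$ and the $\approx_t$-class of $\omega$ depend only on $\omega_0,\dots,\omega_{t-1}$. The history determines this class. Moreover, $y_t$ is a function of the class and of the independent coordinate $\omega_t$. So the row of $y_t$ depends only on the $\approx_t$-class. By the definition of $\approx_t$, we have a model.

No point $p_a$ or $q_a$ has a coordinate equal to $0$. Hence, within any $\approx_t$-class, the points with $\omega_t=0$ form a whole class of $\sim_{y_t}$. This instance of $y_t$ is possible for that $\approx_t$-class and for no other. Distinct classes therefore have distinct rows. The points $p_a$ and $q_a$ agree on $W_a$ by construction, so demand $a$ is met.

**Proof** (space): Points of $\Omega$ have descriptions of polynomial length. Each of the $2n$ relations is connectivity in a graph on $\Omega$ whose edges can be recognized using the earlier relations. The midpoint recursion of Savitch (1970) decides connectivity with $O(\log^2|\Omega|)$ space beyond that needed to recognize an edge. These costs add over the $2n$ levels, and the choices in step 1 can be tried in turn.

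**Proof** (prescribed instance sets): Let $K$ be the number of joint instances, which is at most exponential in the input length. Given a model that meets the demands, list the distinct rows of each feature. Replace the $j$th row by the distribution on the same support with weights proportional to $(j,1,\dots,1)$. Make the prior uniform.

The histories do not change, and equal rows remain equal. Distinct rows remain distinct, because two distinct rows with the same support cannot be point masses. We obtain a model that meets the demands, and it can be guessed and checked in time polynomial in $K$ and the input length. □

### A.2 Proof of Theorem 3.2(c)

Apply Construction 3.2 to the program of Section 2, with one feature for each gate and with the first sets as the sets $A(g)$. The features are $s_1,s_2,s_3,c,a_1,a_2,b,o_1,o_3,y_*$. The program has no separating evaluation, so by Lemma 3.7 the network is sound for all instance sets.

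Suppose that the sources are independent, and that each of $c,a_1,a_2,b$ is determined by each of its input sets. Let $o$ be a binary function of $s_1$. Let $\tilde o$ be a binary function of $(b,s_3)$, and put $\zeta=\Pr[o\ne\tilde o]$. Let
$$\rho=\sum_w\min\{\Pr[c=w,o=0],\ \Pr[c=w,o=1]\}$$
be the least probability of error in predicting $o$ from $c$. Let $h$ be uniform and independent of the sources, and define $P$ by Equation 3.6.1. We claim that
$$\varepsilon(P)\le\zeta,\qquad\delta(P)\ge\rho/6.\tag{A.2.1}$$

The map $h_2$–$h_3$ holds exactly. The map $h_1$–$h_2$ holds once $o$ is replaced by $\tilde o$ in Equation 3.6.1. This proves the first inequality.

For the second, let $Q$ factor according to the global map. Under $P$, the feature $y_*$ is determined by its history. So the quantity $d_t$ of Lemma 3.1 for $y_*$ is the error probability of a randomized prediction of $y_*$ from $(c,o_1,o_3)$. Fix $c=w$ and one of the two patterns with $o_1\ne o_3$. This event occurs with $y_*=v$ with probability $\frac16\Pr[c=w,o=v]$, for $v=0,1$. Summing over $w$ and the two patterns gives $d_t\ge\rho/3$. By Lemma 3.1, $\|P-Q\|\ge\rho/6$.

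The examples below satisfy the required inequalities strictly. By continuity, a small perturbation makes them strictly positive.

**Proof** (i): Use the canonical evaluation for $c,a_1,a_2,b$, and put $o=z_1$. Let $\Pr[z_1=1]=\Pr[z_2=0]=\gamma$, and let $z_3$ be a fair coin. As in the proof of Lemma 3.4, the pair $(b,s_3)$ determines $z$, except that it confuses $(z_1,z_2)=(1,0)$ with $(0,1)$. Guessing $(0,1)$ in that case gives $\zeta=\gamma^2$.

The gate $c$ confuses $000$ with $111$, and each has probability $\gamma(1-\gamma)/2$. So $\rho=\gamma(1-\gamma)/2$. Take $\gamma=0.9\sqrt\eta$ and apply Equation A.2.1.

**Proof** (ii): We use the fact that the difference of two independent variables can reveal much more than their sum (Ruzsa, 2008; Lapidoth and Pete, 2008). The version that we need has a direct proof by random hashing.

Let $N$ be a large multiple of 16, and let $s_1$ and $s_2$ be uniform words of length $N$ over 16 letters. Identify the letters with the unit vectors of $\mathbb Z_3^{16}$, and let $s_3$ be uniform on $\mathbb Z_3^{16N}$. Let $\lambda$ and $\theta$ be functions from words to $\{0,1\}^{3N/4}$ and to $\{0,1\}$. Put
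$$a_1=(s_1+s_3,\ \lambda(s_1)),\qquad a_2=s_3-s_2,\qquad c=(a_1,a_2),$$
$$b=(s_1-s_2+s_3,\ \lambda(s_1)),\qquad o=\theta(s_1).$$
Each of $c,a_1,a_2,b$ is determined by each of its input sets.

Choose $\lambda$ and $\theta$ uniformly at random. By Hoeffding's inequality, the words $s_1$ and $s_2$ agree in at most $N/8$ positions, except with probability $e^{-N/128}$.

The pair $(b,s_3)$ reveals $s_1-s_2$ and $\lambda(s_1)$. The difference reveals $s_1$ wherever the two words disagree. Outside the exceptional event, this leaves at most $16^{N/8}=2^{N/2}$ candidates for $s_1$. Let $\tilde o$ be the value of $\theta$ at the first candidate with the correct value of $\lambda$. Then
$$\mathbb E\,\zeta\le e^{-N/128}+2^{-N/4}.$$

The gate $c$ is equivalent to $s_1+s_2$, $\lambda(s_1)$, and $s_1+s_3$. The last of these is independent of $(s_1,s_2)$. The sum $s_1+s_2$ reveals exactly the unordered pair of letters at each position. So, given the sum and outside the exceptional event, $s_1$ is uniform on $L\ge2^{7N/8}$ words.

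The pair $(\lambda,\theta)$ takes $M=2^{3N/4+1}$ values. The fraction of the $L$ words sent to any one value has mean $1/M$ and variance at most $1/(ML)$. So the expected distance of $(\lambda(s_1),\theta(s_1))$ from uniform, given the sum, is at most $\frac12\sqrt{M/L}\le2^{-N/16}$. Consequently,
$$\mathbb E\,[\tfrac12-\rho]\le e^{-N/128}+2^{-N/16}.$$

Both $\zeta$ and $\frac12-\rho$ are nonnegative, so some choice of $\lambda$ and $\theta$ makes both at most $2^{-\Omega(N)}$. Since $R=2^{\Theta(N)}$, Equation A.2.1 gives $\varepsilon(P)<R^{-\alpha}$ and $\delta(P)>1/20$, for some absolute $\alpha>0$ and all large $N$. □

## Bibliography

Gács, P. and Körner, J. (1973). Common information is far less than mutual information. *Problems of Control and Information Theory*, 2.

Geiger, D. and Heckerman, D. (1993). Inference algorithms for similarity networks. In *Proceedings of UAI*. arXiv:1303.1493.

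Geiger, D. and Heckerman, D. (1996). Knowledge representation and inference in similarity networks and Bayesian multinets. *Artificial Intelligence*, 82:45–74.

Heckerman, D. (1991). *Probabilistic Similarity Networks*. MIT Press. arXiv:1911.06263.

Holenstein, T. (2007). Parallel repetition: Simplifications and the no-signaling case. In *Proceedings of STOC*.

Kaced, T. and Romashchenko, A. (2013). Conditional information inequalities for entropic and almost entropic points. *IEEE Transactions on Information Theory*, 59.

Kenig, B. (2021). Approximate implication with d-separation. arXiv:2105.14463.

Kenig, B. and Suciu, D. (2022). Integrity constraints revisited: From exact to approximate implication. *Logical Methods in Computer Science*, 18. arXiv:1812.09987.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49.

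Kühne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. Preprint.

Lapidoth, A. and Pete, G. (2008). On the entropy of the sum and of the difference of independent random variables. In *Proceedings of the IEEE Convention of Electrical and Electronics Engineers in Israel*.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69. arXiv:2205.11461.

Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Maier, D., Mendelzon, A., and Sagiv, Y. (1979). Testing implications of data dependencies. *ACM Transactions on Database Systems*, 4.

Makowski, M. (2024). On the complexity of the conditional independence implication problem with bounded cardinalities. In *Proceedings of MFCS*. arXiv:2408.02550.

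Papadimitriou, C. and Yannakakis, M. (1986). A note on succinct representations of graphs. *Information and Control*, 71.

Ruzsa, I. (2008). Many differences, few sums. *Annales Universitatis Scientiarum Budapestinensis, Sectio Mathematica*, 51.

Savitch, W. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4.

Witsenhausen, H. (1976). The zero-error side information problem and chromatic numbers. *IEEE Transactions on Information Theory*, 22.
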